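\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[hmargin=2cm,vmargin=2cm]{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,urlcolor=blue,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cR}{\mathcal{R}}

\title{On the Commutation of the Learned Covariance\\ with the Landscape Hessian in Evolution Strategies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit a theorem of Shir, Roslund and Yehudayoff on Evolution Strategies (ESs): when isotropic Gaussian offspring are drawn about the optimum of a quadratic function, the covariance matrix of the best offspring commutes with the Hessian. We prove it with one inequality and one derivative. Rotating the winner cannot lower its expected objective value, and the derivative of that value with respect to the angle is an entry of the commutator, up to a constant. No density, conditioning or diagonalization is needed. The same inequality then shows that, with two or more offspring, the two matrices have exactly the same eigenspaces and oppositely ordered eigenvalues.
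\end{abstract}

\section{Introduction}
ESs minimize a function by drawing Gaussian offspring about a parent and keeping the best ones. Their modern variants build a covariance matrix from the selected individuals \cite{HO01}, in the expectation that it will reflect the curvature of the landscape \cite{Rudolph92}. Shir, Roslund and Yehudayoff \cite[Theorem~1]{SRY16} showed that selection alone has such an effect. At the optimum of a quadratic basin, the covariance of the winner \emph{commutes} with the Hessian, whatever the population size. Shir and Yehudayoff went on to show that this covariance becomes proportional to the inverse Hessian as the population grows, first at the optimum \cite{SY17} and then about any point \cite{SY20}.

The proof in \cite{SRY16} first determines the density of the winner, by conditioning on the level sets of the objective. It then diagonalizes the Hessian, changes variables in an $n$-fold integral, and cancels the off-diagonal entries by parity. A simpler form of the density appears in \cite[Eq.~9]{SY20}. Diagonalization and parity are also the route taken in a recent treatment of threshold selection \cite[Appendix~C]{DS26}.

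Our purpose is to give a simpler proof, which never determines the distribution of the winner and uses no symmetry of the objective. It rests on the observation that \textbf{a rotated winner is one member of the rotated population, and so cannot beat the best member of that population}. The passage from optimality among rotations to commutation is a classical idea. It appears, together with the sorting of eigenvalues, in Brockett's work on gradient flows over orthogonal matrices \cite{Brockett91}, and in optimization it is known as the \emph{commutation principle} of Iusem and Seeger \cite{IS07,GJ16}. Our contribution is to notice that selection supplies this optimality directly. The remaining computation takes one line, so none of these results is invoked.

Section~\ref{sec:model} recalls the model, and Section~\ref{sec:proof} contains the whole proof of the commutation theorem. Section~\ref{sec:further} draws two further results from the same inequality. Section~\ref{sec:conclusion} compares the proof with the earlier approach.

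\section{Problem Statement and Model}\label{sec:model}
The question at hand is the following:
\begin{quote}
Why does keeping the best of $\lambda$ isotropic samples align their covariance matrix with the Hessian?
\end{quote}
We work in the model of \cite{SRY16}. The objective function is
\begin{equation}
J(\vec{x})=\vec{x}^{T}\cH\vec{x},\qquad \vec{x}\in\mathbb{R}^n,
\end{equation}
where $\cH$ is a real symmetric matrix, so that $\nabla J(\vec{x})=2\cH\vec{x}$. As in \cite{SRY16}, we call $\cH$ the Hessian. It is positive definite there, but we shall not need this.

The \emph{population} consists of $\lambda\geq1$ independent vectors $\vec{x}_1,\ldots,\vec{x}_\lambda\sim\mathcal{N}(\vec{0},\mathbf{I})$. The \emph{winner} $\vec{y}$ is the member with the least value of $J$, with ties going to the smallest index. Its second moments are finite, since $\|\vec{y}\|^2\leq\sum_k\|\vec{x}_k\|^2$. Negating the population preserves its distribution and negates the winner, so $\E\,\vec{y}=\vec{0}$. The covariance matrix of the winner is therefore
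\begin{equation}
\cC=\E\left[\vec{y}\,\vec{y}^{\,T}\right],
\end{equation}
in agreement with \cite[Eq.~10]{SRY16}.

\section{Commutation of the Covariance and the Hessian}\label{sec:proof}
Let $\cQ$ be a fixed orthogonal matrix. The vector $\cQ\vec{y}$ is one of $\cQ\vec{x}_1,\ldots,\cQ\vec{x}_\lambda$, and these are again independent standard Gaussian vectors. Hence
\begin{equation}\label{eq:key}
\boxed{\;\E\,J(\cQ\vec{y})\;\geq\;\E\min_k J(\cQ\vec{x}_k)\;=\;\E\min_k J(\vec{x}_k)\;=\;\E\,J(\vec{y}).\;}
\end{equation}

\begin{thm}[Shir, Roslund and Yehudayoff]\label{thm:commute}
For every dimension $n$, population size $\lambda$ and symmetric matrix $\cH$, we have $\cH\cC=\cC\cH$.
\end{thm}
\begin{proof}
Fix $i\neq j$. Let $\cQ_\theta$ be the rotation that replaces the coordinates $(y_i,y_j)$ of a vector by $(y_i\cos\theta-y_j\sin\theta,\;y_i\sin\theta+y_j\cos\theta)$ and keeps the others. Then $J(\cQ_\theta\vec{y})$ is a polynomial in $\cos\theta$ and $\sin\theta$ with integrable coefficients, so its expectation may be differentiated term by term. By Eq.~\ref{eq:key}, that expectation is minimal at $\theta=0$. Therefore
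\begin{equation}\label{eq:derivative}
0=\frac{1}{2}\,\frac{\mathrm{d}}{\mathrm{d}\theta}\,\E\,J(\cQ_\theta\vec{y})\Big|_{\theta=0}
=\E\left[(\cH\vec{y})_j\,y_i-(\cH\vec{y})_i\,y_j\right]
=(\cH\cC)_{ji}-(\cH\cC)_{ij}.
\end{equation}
Thus $\cH\cC=(\cH\cC)^T=\cC\cH$.
\end{proof}

\section{Further Consequences}\label{sec:further}

\subsection{Equality of the Eigenspaces}
In \cite{SRY16} the theorem is also phrased as the two matrices having the same eigenvectors, and the proof there shows that every eigenvector of $\cH$ is an eigenvector of $\cC$. For $\lambda=1$ this is trivial because $\cC=\mathbf{I}$, and the converse fails unless $\cH$ is a multiple of $\mathbf{I}$. For every other $\lambda$ we now obtain both directions.

Commuting real symmetric matrices have a common orthonormal eigenbasis. By Theorem~\ref{thm:commute} we may thus choose orthonormal vectors $\vec{u}_1,\ldots,\vec{u}_n$ with
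\[
\cH\vec{u}_i=\Delta_i\vec{u}_i,\qquad \cC\vec{u}_i=c_i\vec{u}_i,\qquad c_i=\E\left[(\vec{u}_i^{\,T}\vec{y})^2\right].
\]

\begin{thm}\label{thm:eigen}
Let $\lambda\geq2$. If $\Delta_i=\Delta_j$ then $c_i=c_j$, and if $\Delta_i<\Delta_j$ then $c_i>c_j$. In particular, $\cC$ and $\cH$ have exactly the same eigenspaces.
\end{thm}
\begin{proof}
Let $\cQ$ be the orthogonal matrix that exchanges $\vec{u}_i$ with $\vec{u}_j$ and fixes the other basis vectors. Then
\begin{equation}\label{eq:swap}
J(\cQ\vec{x})-J(\vec{x})=(\Delta_j-\Delta_i)\left((\vec{u}_i^{\,T}\vec{x})^2-(\vec{u}_j^{\,T}\vec{x})^2\right).
\end{equation}
If $\Delta_i=\Delta_j$, then $\cQ$ preserves $J$, so $\cQ\vec{y}$ is the winner of $\cQ\vec{x}_1,\ldots,\cQ\vec{x}_\lambda$ and is distributed as $\vec{y}$. Since $\vec{u}_i^{\,T}\cQ\vec{y}=\vec{u}_j^{\,T}\vec{y}$, we get $c_i=c_j$.

If $\Delta_i<\Delta_j$, consider the populations that satisfy
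\[
J(\vec{x}_1)<J(\vec{x}_k)\ \text{ for all }k\geq2,\qquad J(\cQ\vec{x}_1)>J(\cQ\vec{x}_2).
\]
They form an open set containing $(\vec{u}_i,\vec{u}_j,\ldots,\vec{u}_j)$, which therefore has positive probability. On this set $\vec{y}=\vec{x}_1$ and $J(\cQ\vec{y})>\min_kJ(\cQ\vec{x}_k)$. So the inequality in Eq.~\ref{eq:key} is strict, and Eq.~\ref{eq:swap} gives
\[
0<\E\,J(\cQ\vec{y})-\E\,J(\vec{y})=(\Delta_j-\Delta_i)(c_i-c_j).
\]
Hence $c_i>c_j$. Altogether, $c_i=c_j$ if and only if $\Delta_i=\Delta_j$, so the eigenspaces of the two matrices are spanned by the same groups of basis vectors.
\end{proof}

\subsection{Sampling Away from the Optimum}
Keep the parent at the origin, but let $J(\vec{x})=(\vec{x}-\vec{x}^{*})^T\cH(\vec{x}-\vec{x}^{*})$, as in \cite{SY20}. In general, changes of sign no longer preserve $J$, so the parity argument is unavailable. Eq.~\ref{eq:key} holds as before.

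Let $\vec{m}$ and $\cC$ be the mean and covariance of the winner, and put $\vec{g}=\cH(\vec{m}-\vec{x}^{*})$. With $\nabla J(\vec{y})=2\cH(\vec{y}-\vec{x}^{*})$, the differentiation in Eq.~\ref{eq:derivative} shows that the matrix
\[
\E\left[\cH(\vec{y}-\vec{x}^{*})\,\vec{y}^{\,T}\right]=\cH\cC+\vec{g}\,\vec{m}^{T}
\]
is symmetric. Equating it with its transpose yields
\begin{equation}
\boxed{\;\cH\cC-\cC\cH=\vec{m}\,\vec{g}^{\,T}-\vec{g}\,\vec{m}^{T}.\;}
\end{equation}
The commutator thus has rank at most two, for every $\lambda$ and every location of the optimum.

\section{Conclusion}\label{sec:conclusion}
We derived the commutation theorem from two facts: a member of a list is at least the minimum of the list, and a derivative vanishes at a minimum. The densities, the conditioning on level sets, the spectral theorem and the change of variables used in \cite{SRY16} all drop out. The population enters only through its finite second moments and the orthogonal invariance of its joint distribution. Theorem~\ref{thm:commute} therefore holds for any population with these two properties, even a non-Gaussian or dependent one.

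For a fair comparison, we note that the parity argument can also be freed of densities, using the orthogonal equivariance of the winner from \cite[Proposition~2]{SY20}. If $\vec{u}$ is a unit eigenvector of $\cH$, then the reflection $\cR=\mathbf{I}-2\vec{u}\vec{u}^{T}$ commutes with $\cH$ and preserves $\vec{x}^T\cH\vec{x}$. So, at the optimum, $\cR\vec{y}$ is distributed as $\vec{y}$ and $\cR\cC\cR=\cC$. It follows that $\cR\,\cC\vec{u}=-\cC\vec{u}$, which makes $\cC\vec{u}$ a multiple of $\vec{u}$, and the spectral theorem then gives commutation. Even in this shortened form, that route needs an eigenbasis of $\cH$ and a symmetry of the objective for each basis vector. The proof in Section~\ref{sec:proof} needs neither, and it produces the entries of the commutator directly in the given coordinates.

All of our statements are exact at finite $\lambda$. The large-population approximation of \cite[Section~4]{SRY16} and the limit theorems of \cite{SY17,SY20} are separate results, which we have not treated.

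\end{document}
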